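\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\begin{document}
\title{The Optimal Dynamic Sample Complexity of Sequential Iterative Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sequential iterative hard thresholding (SIHT) estimates a $K$-sparse vector of length $N$ from a stream of measurement matrices, each used for one phase and then discarded. Mukhopadhyay gave a sufficient condition on the sample sizes and phase durations for its error to decay rapidly. We replace it by a condition that is necessary and sufficient up to a constant factor, for every schedule and every failure probability in $(0,1/2]$. The upper bound holds for subgaussian matrices, and Gaussian matrices attain it. If the matrix changes at every step, only the geometric mean of the sample sizes matters, whereas reusing a small matrix has an extra cost, which we determine. For Gaussian matrices of random sizes that change at every step, we also find the phase transition with exact constants as $N/K\to\infty$. Over long but subexponential horizons, worst-case decay at rate $r$ occurs when the geometric mean exceeds $2r^{-2}K\ln(N/K)$ and a positive fraction of the sizes exceed $4K\ln(N/K)$, and it fails below either threshold. Varying the sample size can therefore nearly halve the number of measurements per step needed for convergence.
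\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{vector} of length $N$ with at most $K$ nonzero entries can be reconstructed from on the order of $K\ln(eN/K)$ random linear measurements. This is the basic fact of compressed sensing~\cite{crt,donoho,fr}, and iterative hard thresholding (IHT) is one of the simplest algorithms that achieve it~\cite{bd,foucart}. When the measurements arrive in batches, it is natural to run IHT on the current batch until the next one comes. Mukhopadhyay~\cite{muk} proposed this procedure under the name sequential IHT (SIHT). He proved that its error decays geometrically if a \emph{dynamic sample complexity}, built from the arithmetic and geometric means of the batch sizes, is large enough. We know of no later improvement of that theorem and of no converse, and the related literature treats other models. For a single matrix with sufficiently many rows, Oymak, Recht and Soltanolkotabi~\cite{ors} give explicit rates for projected gradient methods, including IHT. Stochastic versions of IHT have been analyzed by sampling from a fixed data set or by taking sufficiently large mini-batches~\cite{nnw,ms,ds}. The online method of Yang and Sun~\cite{ys} retains summary statistics of all past data. Iterations with a fresh Gaussian matrix of fixed size at every step underlie the state evolution heuristic~\cite{bm}, and Chandrasekher, Pananjady and Thrampoulidis~\cite{cpt} prove sharp rates for several such iterations in models without sparsity. These results do not say how large batches compensate for batches that are far too small, or what it costs to reuse a small batch.

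\paragraph*{Contributions} We study SIHT without modifying it. Theorems~\ref{thm:upper} and~\ref{thm:lower} determine its worst-case rate of decay, up to a constant factor, for every schedule and every failure probability in $(0,1/2]$. They contain the main theorem of~\cite{muk}, up to the values of the constants, and they cover schedules on which its hypothesis fails by an unbounded factor. For Gaussian matrices that change at every step we obtain exact constants. Theorem~\ref{thm:explicit} is a bound for arbitrary sample sizes with the best possible leading constant, and Theorem~\ref{thm:phase} gives the worst-case phase transition for random sample sizes.

\section{System Model}
The times $1,\dots,T$ are divided into $s$ phases by predetermined instants $0=t_0<t_1<\dots<t_s=T$. Phase $j$ has duration $\tau_j=t_j-t_{j-1}$ and weight $p_j=\tau_j/T$. At its start we receive $\bm\Phi_j\in\mathbb R^{M_j\times N}$ and $\bm y_j=\bm\Phi_j\bm x$, where $\bm x$ is a fixed $K$-sparse vector. From a fixed $K$-sparse vector $\bm x^0$, SIHT~\cite{muk} computes
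\begin{equation}
\bm x^t=H_K\big(\bm x^{t-1}+\bm\Phi_j^\top(\bm y_j-\bm\Phi_j\bm x^{t-1})\big),\qquad t_{j-1}<t\le t_j .
\end{equation}
Here $H_K$ keeps the $K$ entries of largest magnitude, with ties broken by index, and sets the others to zero. We call $\{M_j,\tau_j\}_1^s$ the \emph{schedule}. Our question is the following: \emph{exactly which schedules guarantee that the error decays at a given rate with a given probability?}

\section{Setting and Notations}
We take $\bm\Phi_j=\bm A_j/\sqrt{M_j}$, where the $\bm A_j$ are independent and have independent, centered, isotropic rows of subgaussian norm at most $\kappa$. This includes the model of~\cite{muk}. In the \emph{Gaussian case} all entries of $\bm A_j$ are independent $\mathcal N(0,1)$ variables. We write
\[
L=\ln(eN/K),\quad d=KL,\quad g_M=\prod_jM_j^{p_j},\quad a_M=\sum_jp_jM_j,\quad \bar p=\max_jp_j .
\]
With $\bm h^t=\bm x^t-\bm x$ and $\bm B_j=\bm I-\bm\Phi_j^\top\bm\Phi_j$, the update reads $\bm x^t=H_K(\bm x+\bm B_j\bm h^{t-1})$. A subscript $S$ restricts a vector, or the columns of a matrix, to the index set $S$. We put $y_+=\max(y,0)$ and $\ln_+y=(\ln y)_+$, and $\asymp$ denotes equality up to constant factors.

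\begin{defn}[Restricted Isometry Constant~\cite{fr}]
$\delta_k(\bm\Phi)$ is the largest operator norm of $\bm\Phi_S^\top\bm\Phi_S-\bm I$ over all $S$ with $|S|\le k$.
\end{defn}

\section{Main Results}
The main theorem of~\cite{muk} states that $\norm{\bm h^T}\le2^{-T}\norm{\bm h^0}$ with probability at least $1-\epsilon^s$, provided that
\[
\mathcal M_d=\frac{g_M^2}{s\bar p\,a_M}
\]
exceeds a constant multiple of $d+\ln(1/\epsilon)$. Its proof bounds every step by a restricted isometry constant. However, the first step of a phase acts on an error that is independent of the matrix, and the later steps do not. The following quantity treats the two kinds of steps separately. For $v\ge0$ let
\begin{equation}\label{eq:F}
F_j(v)=\Big(\frac{d+v}{M_j}\Big)^{\tau_j}\Big(1+\frac{d+v}{M_j}\Big)^{\tau_j-1}\Big(1+\frac v{M_j}\Big).
\end{equation}
The \emph{effective sample size} of the schedule at failure probability $\eta$ is
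\begin{equation}\label{eq:M}
\mathcal M_\eta=d\,\prod_{j=1}^sF_j(\ell_j)^{-1/T},\qquad \ell_j=p_j\ln(1/\eta).
\end{equation}

\begin{thm}\label{thm:upper}
There is a constant $C$, depending only on $\kappa$, such that for every schedule, every $\eta\in(0,1)$ and all $K$-sparse $\bm x,\bm x^0$, with probability at least $1-\eta$,
\[
\norm{\bm h^T}\le\big(Cd/\mathcal M_\eta\big)^{T/2}\norm{\bm h^0}.
\]
In particular, $\mathcal M_\eta\ge4Cd$ gives $\norm{\bm h^T}\le2^{-T}\norm{\bm h^0}$.
\end{thm}

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. In the Gaussian case with $N\ge3K$, for every schedule and every $\eta\in(0,1/2]$, the inequality
\[
\norm{\bm h^T}>\big(cd/\mathcal M_\eta\big)^{T/2}\norm{\bm h^0}
\]
holds with probability larger than $\eta$ in each of these situations:
\begin{itemize}
\item[(a)] $\bm x$ and $\bm u\ne\bm0$ are any $K$-sparse vectors, and $\bm x^0=\lambda\bm u$ with $\lambda$ sufficiently large, depending on all the other data;
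\item[(b)] all $\tau_j=1$, $\bm x$ has at most $K/2$ nonzero entries, and $\bm x^0\neq\bm x$ is any $K$-sparse vector.
\end{itemize}
\end{thm}

Thus the smallest $r$ for which $\norm{\bm h^T}\le r^T\norm{\bm h^0}$ can be guaranteed with probability $1-\eta$ satisfies $r^2\asymp d/\mathcal M_\eta$. We note four consequences.

{\bf 1)} \emph{The criterion of~\cite{muk} follows.} Let $\eta=\epsilon^s$ and $D=s\bar p\,(d+\ln(1/\epsilon))$. Put $y=(d+\ln(1/\epsilon))/\mathcal M_d=Da_M/g_M^2$. Since $s\bar p\ge1$, we have $w_j:=(d+\ell_j)/M_j\le D/M_j$. The AM-GM inequality gives
\begin{equation}\label{eq:compare}
\frac d{\mathcal M_\eta}\le\prod_j\big(w_j(1+w_j)\big)^{p_j}\le\frac{D(a_M+D)}{g_M^2}\le y+y^2 .
\end{equation}
So $\mathcal M_\eta\ge4Cd$ once $y$ is below a constant. The proof in~\cite{muk} applies to all $\bm x,\bm x^0$ simultaneously. The same is true of Theorem~\ref{thm:upper} if $d/\mathcal M_\eta$ is replaced by the product in~\eqref{eq:compare}; see Appendix~\ref{app:upper}.

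{\bf 2)} \emph{The factor $s\bar p$ is unnecessary.} If all $M_j=M$, then $M$ of order $d+\bar p\ln(1/\eta)$ suffices for any durations. With one phase of duration $T/2$ and $T/2$ phases of duration one, the criterion of~\cite{muk} requires $M$ of order at least $Td$.

{\bf 3)} \emph{The arithmetic mean plays no role.} If $\eta\ge e^{-1/\bar p}$, then all $\ell_j\le1$, and within a factor of $4$,
\begin{equation}\label{eq:simple}
\mathcal M_\eta\asymp g_M\prod_j(1+d/M_j)^{-(\tau_j-1)/T}.
\end{equation}
When all $\tau_j=1$, a geometric mean of order $d$ is therefore necessary and sufficient, and it gives failure probability $e^{-T}$.

{\bf 4)} \emph{Reusing a small matrix has a cost.} Let all phases have duration $\tau$, let half of them have one measurement, and let the others have $M$. Then $\mathcal M_d<2$ for every $M$, so~\cite{muk} gives no guarantee. By~\eqref{eq:simple}, the size necessary and sufficient for the rate $2^{-T}$ is $M\asymp d^{3-1/\tau}$. In particular, for $\tau\ge2$ the geometric mean alone is not a valid criterion.

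When a new Gaussian matrix arrives at every step, the constant can be made explicit.

\begin{thm}\label{thm:explicit}
In the Gaussian case with all $\tau_j=1$, for arbitrary sample sizes and all $K$-sparse $\bm x,\bm x^0$,
\[
\E\norm{\bm h^T}^2\le(\Lambda/g_M)^T\norm{\bm h^0}^2,\qquad\Lambda=\big(2\sqrt d+\sqrt K+3\big)^2 .
\]
Hence $g_M\ge4\Lambda/\epsilon$ gives $\norm{\bm h^T}\le2^{-T}\norm{\bm h^0}$ with probability at least $1-\epsilon^T$.
\end{thm}

As $N/K\to\infty$ we have $\Lambda=(4+o(1))d$. Theorem~\ref{thm:phase}(iii) below, applied to a constant sample size, shows that the leading constant of $\Lambda$ cannot be reduced.

\section{Phase Transition for Random Sample Sizes}
The experiments in~\cite{muk} use a new Gaussian matrix of random size at every step. We treat this setting analytically. Fix a positive random variable $\Theta$ with $\E|\ln\Theta|<\infty$ and $\E\Theta^{-q}<\infty$ for some $q>0$. Let all $\tau_j=1$ and $M_t=\lceil\Theta_td\rceil$, where the $\Theta_t$ are independent copies of $\Theta$. Given the sizes, the matrices are Gaussian. For fixed $r\in(0,1]$ put
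\[
\theta=\exp(\E\ln\Theta),\qquad\theta_{\max}=\operatorname{ess\,sup}\Theta,\qquad
P_T=\inf_{\bm x,\bm x^0}\PP\big(\norm{\bm h^T}\le r^T\norm{\bm h^0}\big),
\]
where the infimum is over $K$-sparse vectors.

\begin{thm}\label{thm:phase}
Let $N/K\to\infty$ and $T\to\infty$.
\begin{itemize}
\item[(i)] If $\theta>2/r^2$ and $\theta_{\max}>4$, then $P_T\to1$.
\item[(ii)] If $\theta<2/r^2$, then $P_T\to0$.
\item[(iii)] If $\theta_{\max}<4$, $\Theta$ is bounded away from zero and $\ln T=o(d)$, then $P_T\to0$.
\end{itemize}
If also $K\to\infty$, then (ii) and (iii) remain true with $\bm x^0$ fixed to be $\bm0$.
\end{thm}

For $\Theta$ uniform on $[a,b]$ with $0<a<b$, the region of success is, apart from its boundary,
\[
\frac1e\Big(\frac{b^b}{a^a}\Big)^{1/(b-a)}>\frac2{r^2}\quad\text{and}\quad b>4 .
\]
At the rate $r=1/2$ of~\cite{muk} the first condition implies the second, and the threshold is a geometric mean of $8d$.

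For $r$ close to one, variation of the sample size helps. With $3.9d$ measurements at every step, some signals are not recovered over any subexponential horizon. If instead each step uses $2.1d$ measurements with probability $0.99$ and $4.1d$ otherwise, then for each signal the error decays at rate $0.98$ with probability tending to one. The reason is that the constant $4$ is needed only while many entries of $\bm x$ lie near the threshold. This happens at boundedly many scales of the error, and occasional larger batches carry the iterates past them.

\section{Conclusions}
The effective sample size $\mathcal M_\eta$ determines the worst-case rate of SIHT for every schedule, up to a constant factor. For Gaussian matrices of random sizes that change at every step, we have also located the phase transition exactly as $N/K\to\infty$. Two questions remain open for longer phases: the exact constants, and whether the lower bound also holds from $\bm x^0=\bm0$.

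\appendices
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We first record the thresholding argument of Foucart~\cite{foucart} in the form we need. Fix $S\supset\supp\bm x$ with $|S|=K$. For $\bm z\in\mathbb R^N$, let $S'$ be the set of $K$ indices kept in $H_K(\bm x+\bm z)$. Pair the indices $i\in S\setminus S'$ bijectively with the indices $i'\in S'\setminus S$. Since $|x_i+z_i|\le|z_{i'}|$,
\begin{equation}\label{eq:pair}
\norm{H_K(\bm x+\bm z)-\bm x}^2=\norm{\bm z_{S'}}^2+\norm{\bm x_{S\setminus S'}}^2,\qquad|x_i|\le|z_i|+|z_{i'}| .
\end{equation}
The triangle and Cauchy--Schwarz inequalities then give
\begin{equation}\label{eq:thr}
\norm{H_K(\bm x+\bm z)-\bm x}\le\sqrt2\norm{\bm z_{S'\setminus S}}+\norm{\bm z_S}\le\sqrt3\norm{\bm z_{S\cup S'}} .
\end{equation}
As $|S\cup S'\cup\supp\bm x^{t-1}|\le3K$, every step of phase $j$ satisfies
\begin{equation}\label{eq:rip}
\norm{\bm h^t}\le\sqrt3\,\delta_{3K}(\bm\Phi_j)\norm{\bm h^{t-1}} .
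\end{equation}

In this appendix $C_0,C_1,\dots$ depend only on $\kappa$. We use the following standard estimate~\cite[Theorem 4.6.1 and its proof]{ver}. If $\bm A\in\mathbb R^{M\times n}$ has independent, centered, isotropic rows of subgaussian norm at most $\kappa$, then for $v\ge0$, with probability at least $1-2e^{-v}$,
\begin{equation}\label{eq:cov}
\big\|M^{-1}\bm A^\top\bm A-\bm I\big\|_{2\to2}^2\le C_1\frac{n+v}M\Big(1+\frac{n+v}M\Big).
\end{equation}

\emph{One phase.} Condition on the phases before $j$, and drop the index $j$ from $\bm\Phi,\bm A,M,\tau,\ell,F$. A zero error stays zero, so we may put $\bm u=\bm h^{t_{j-1}}/\norm{\bm h^{t_{j-1}}}$. Let $\delta=\delta_{3K}(\bm\Phi)$ and $w=(d+v)/M$. Apply~\eqref{eq:cov}, with $v+3d$ in place of $v$, to the at most $e^{3d}$ submatrices with $\min(3K,N)$ columns. Apply it also to the single column $\bm{Au}$. With probability at least $1-4e^{-v}$,
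\[
\delta^2\le C_2w(1+w),\qquad\norm{\bm{\Phi u}}^2\le C_2(1+v/M).
\]
On this event, by~\eqref{eq:rip}, each step multiplies the squared error by at most $3C_2w(1+w)$. The first step multiplies it by at most $C_3w(1+v/M)$. For $w\le1$ this follows from the previous bound. For $w>1$ it follows from~\eqref{eq:thr} and
\[
\norm{(\bm u-\bm\Phi^\top\bm{\Phi u})_{S\cup S'}}\le1+\sqrt{1+\delta}\,\norm{\bm{\Phi u}},
\]
because $1+\delta$ is then at most a constant times $w$. Hence, with conditional probability at least $1-4e^{-v}$,
\begin{equation}\label{eq:phase}
\norm{\bm h^{t_j}}^2\le C_0^\tau F(v)\norm{\bm h^{t_{j-1}}}^2 .
\end{equation}

\emph{Combining the phases.} Let $U$ be the smallest $v\ge0$ for which~\eqref{eq:phase} holds. Then $\PP(U>v)\le4e^{-v}$, so $\E e^{U/2}\le5$. The function $F$ is a product of $2\tau$ factors of the form $(a+v)/M$ with $a\ge1$. Therefore
\[
F(U)\le F(\ell)\Big(1+\frac U{1+\ell}\Big)^{2\tau}.
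\]
Take $q=\ln(1/\eta)/T$, so that $q\tau=\ell$. By $1+y\le2e^{y/2}$ and Jensen's inequality,
\[
\E\Big(1+\frac U{1+\ell}\Big)^{\ell}\le2^\ell\big(\E e^{U/2}\big)^{\ell/(1+\ell)}\le10^\ell .
\]
Raising~\eqref{eq:phase} at $v=U$ to the power $q/2$ and conditioning successively on the phases, we obtain
\[
\E\norm{\bm h^T}^q\le\norm{\bm h^0}^q\prod_j(100C_0)^{\ell_j/2}F_j(\ell_j)^{q/2}=\norm{\bm h^0}^q\big(100C_0d/\mathcal M_\eta\big)^{qT/2}.
\]
Since $e^{-qT}=\eta$, Markov's inequality proves the theorem with $C=100e^2C_0$.

For the simultaneous version, apply the same moment argument to the independent factors $(3\delta_{3K}^2(\bm\Phi_j))^{\tau_j}$, with $(w(1+w))^{\tau}$ in place of $F(v)$. These factors do not depend on $\bm x$ or $\bm x^0$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\bm u$ now denote the normalized error at the start of a phase. Let $J$ consist of the first $N-2K$ indices outside the supports of $\bm x$ and of the current iterate. The columns of $\bm A$ indexed by $J$ are independent of $\bm{Au}$. So, given the past,
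\[
X=\norm{\bm{Au}}^2\sim\chi^2_M,\qquad(\bm{Bu})_i=\frac{\sqrt X}Mg_i\quad(i\in J),
\]
where the $g_i$ are independent standard normal variables, independent of $X$. Let $Y$ be the sum of the $K$ largest $g_i^2$, $i\in J$. The conditional law of $(X,Y)$ does not depend on the past, so the variables $X_j,Y_j$, $1\le j\le s$, are all independent.

Suppose $\bm x$ has $k$ nonzero entries. Thresholding keeps at least the $K-k$ largest coordinates outside its support, so
\begin{equation}\label{eq:first}
\norm{\bm h^{t_{j-1}+1}}^2\ge\Big(1-\frac kK\Big)\frac{X_jY_j}{M_j^2}\norm{\bm h^{t_{j-1}}}^2 .
\end{equation}

\begin{lem}\label{lem:log}
For $N\ge3K$, the quantities $\E\ln_+(M/X)$ and $\E\ln_+(2d/Y)$ are bounded by an absolute constant. They tend to zero as $M\to\infty$ and as $N/K\to\infty$, respectively.
\end{lem}
\begin{proof}
The Chernoff bound gives $\E\ln_+(M/X)\le\int_0^\infty\exp(-\frac M2(v-1+e^{-v}))\,dv$. This is finite for $M=1$ and decreases to zero.

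Next choose $K$ disjoint groups of $n=\lfloor N/K\rfloor-2$ indices in $J$. Then $Y$ is at least the sum of the $K$ group maxima of $g_i^2$. By convexity, $\E\ln_+(2d/Y)\le\E\ln_+(2L/Z)$, where $Z$ is one such maximum. Since $L\le\ln(e(n+3))$, this is bounded for each fixed $n$. For $n\ge2$ and $a\in(0,2)$, separating one member of the group gives
\[
\E\ln_+\frac{2L}Z\le\ln_+\frac{2L}{a\ln n}+\PP(g_1^2\le a\ln n)^{n-1}\,\E\ln_+\frac{a\ln n}{g_1^2}.
\]
As $\PP(g_1^2>a\ln n)=n^{-a/2+o(1)}$, the right side tends to $\ln(2/a)$ as $n\to\infty$. Let $a\uparrow2$.
\end{proof}

The next lemma handles the steps that reuse a matrix. For $\bm x=\bm0$ the algorithm is an unnormalized truncated power iteration~\cite{yz}, and we adapt the classical monotonicity argument for the power method.

\begin{lem}\label{lem:power}
Let $\bm x=\bm0$, $w=Y/M$ and $\xi=\min(1,X/M)$. Almost surely, a phase of duration $\tau$ multiplies the squared error by at least
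\[
\frac XM\,w\,\Big(\frac{\xi^2w(1+w)}{72}\Big)^{\tau-1}.
\]
\end{lem}
\begin{proof}
Put $\bm v_0=\bm u$, $\bm v_{k+1}=H_K(\bm{Bv}_k)$ and $\rho_k=\norm{\bm v_k}/\norm{\bm v_{k-1}}$. By~\eqref{eq:first}, $\rho_1^2\ge(X/M)w>0$. For $K$-sparse $\bm v$ we have $|\ip{\bm z}{\bm v}|\le\norm{H_K(\bm z)}\norm{\bm v}$. Since $\bm B$ is symmetric,
\[
\norm{\bm v_{k+1}}^2=\ip{\bm v_{k+1}}{\bm{Bv}_k}=\ip{\bm{Bv}_{k+1}}{\bm v_k}\le\norm{\bm v_{k+2}}\norm{\bm v_k}.
\]
Thus $\rho_1\le\rho_2\le\cdots$, and it suffices to show that $\rho_2^2\ge\xi^2w(1+w)/72$.

If $\xi w<8$, then $\xi(1+w)\le9$, and so $\rho_2^2\ge\rho_1^2\ge\xi w\ge\xi^2w(1+w)/9$.

If $\xi w\ge8$, then $\rho_1\ge2$ and $w\ge8$. With $\bm v=\bm v_1/\rho_1$,
\[
\rho_1=\ip{\bm v}{\bm{Bu}}\le1+\norm{\bm{\Phi v}}\sqrt{X/M}.
\]
Hence $\norm{\bm{\Phi v}}^2\ge\rho_1^2M/(4X)\ge w/4$. It follows that $\rho_2\ge|\ip{\bm v}{\bm{Bv}}|\ge w/4-1\ge w/8$. Finally, $w^2/64\ge w(1+w)/72$ for $w\ge8$.
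\end{proof}

\emph{The case $\bm x=\bm0$ and case (b).} Define
\[
V_j=\min\Big(1,\frac{X_j}{M_j+\ell_j},\frac{Y_j}{d+\ell_j}\Big),\qquad V_j^0=\min\Big(1,\frac{X_j}{M_j},\frac{Y_j}d\Big).
\]
By Lemma~\ref{lem:power} when $\bm x=\bm0$, and by~\eqref{eq:first} in case (b), phase $j$ multiplies the squared error by at least $(V_j^4/72)^{\tau_j}F_j(\ell_j)$. In particular the error is almost surely never zero, and
\begin{equation}\label{eq:low}
\bigg(\frac{\norm{\bm h^T}}{\norm{\bm h^0}}\bigg)^{2/T}\ge\frac d{72\mathcal M_\eta}\prod_jV_j^{4p_j}.
\end{equation}
Let $\mathcal E$ be the event that $X_j,Y_j\ge\ell_j/25$ for every $j$ with $\ell_j\ge1$. The normal hazard rate at $a\ge0$ is at most $1+a$, so $\PP(|g_1|\ge a)\ge e^{-a-a^2/2}$. Thus $\PP(g_1^2\ge\ell/25)\ge e^{-\ell/4}$ for $\ell\ge1$. Each of $X_j,Y_j$ dominates a squared standard normal variable, and therefore
\[
\PP(\mathcal E)\ge e^{-\sum_j\ell_j/2}=\sqrt\eta .
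\]
On $\mathcal E$ we have $V_j\ge V_j^0/50$ for all $j$. By independence, conditioning on $\mathcal E$ makes each $X_j$ and $Y_j$ stochastically larger. Lemma~\ref{lem:log} therefore gives $\E[\sum_jp_j\ln(1/V_j^0)\mid\mathcal E]\le C'$ for an absolute constant $C'$. By Markov's inequality, $\prod_jV_j^{p_j}\ge e^{-5C'}/50$ with probability at least $\frac45\sqrt\eta>\eta$. With~\eqref{eq:low}, this gives the strict inequality of the theorem for a small absolute $c$.

\emph{Case (a).} Let $\bm u$ be the vector in the statement. We claim that the run with signal $\bm0$ and initial point $\bm u$ almost surely meets no ties. Fix the sets $S_1,\dots,S_{t-1}$ kept before time $t$. The vector to be thresholded at time $t$ is then a polynomial in the matrix entries. Substitute for every $\bm\Phi_j$ a matrix whose only nonzero row is $\bm\phi^\top$. The part of highest degree in $\bm\phi$ is
\[
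(-1)^t\ip{\bm\phi}{\bm u}\Big(\prod_{k<t}\norm{\bm\phi_{S_k}}^2\Big)\bm\phi .
\]
So the sum and the difference of two distinct coordinates are nonzero polynomials, and they vanish with probability zero. There are finitely many choices of the sets, which proves the claim.

The run with signal $\bm x$ from $\lambda\bm u$ is $\lambda$ times the run with signal $\bm x/\lambda$ from $\bm u$. The map $H_K$ is continuous where there are no ties. Hence, as $\lambda\to\infty$, the ratio $\norm{\bm h^T}/\norm{\bm h^0}$ converges almost surely to its value for the zero signal. Both inequalities in the statement are strict, so Fatou's lemma completes the proof. \qed

\section{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}
Condition on the past before step $t$. Put $M=M_t$, $\bm u=\bm h^{t-1}/\norm{\bm h^{t-1}}$ and $\sigma=\norm{\bm h^{t-1}}/\sqrt M$. The usual decomposition of a Gaussian matrix along $\bm u$ and its orthogonal complement gives, in distribution,
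\begin{equation}\label{eq:rep}
\bm x^t=H_K(\bm x+\sigma\bm z),\qquad\bm z=\alpha\bm g+\zeta\bm u,\qquad\zeta=\sqrt M(1-\alpha^2)-\alpha\ip{\bm g}{\bm u}.
\end{equation}
Here $\bm g\sim\mathcal N(\bm0,\bm I_N)$ and $\alpha\ge0$ are independent, and $M\alpha^2\sim\chi^2_M$. For every $M$ we have $\E\alpha^2=1$, $\E\alpha^4\le3$ and $\E\zeta^2=3$.

From $\PP(g_1^2>v)\le e^{-v/2}$ we get $\E(g_1^2-v)_+\le2e^{-v/2}$. Taking $v=2\ln(N/K)$ yields
\begin{equation}\label{eq:topK}
\E\norm{H_K(\bm g)}^2\le Kv+2Ne^{-v/2}=2d .
\end{equation}
By the first inequality in~\eqref{eq:thr},
\[
\norm{\bm h^t}/\sigma\le\alpha\big(\sqrt2\norm{H_K(\bm g)}+\norm{\bm g_S}\big)+\sqrt3|\zeta| .
\]
Minkowski's inequality now gives the conditional bound
\begin{equation}\label{eq:step}
\E\norm{\bm h^t}^2\le\Lambda\sigma^2=\frac\Lambda{M_t}\norm{\bm h^{t-1}}^2 .
\end{equation}
Iterating proves the first claim, and Markov's inequality proves the second. \qed

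\section{Proof of Theorem~\ref{thm:phase}}
We use the notation of~\eqref{eq:rep}. Note that $d\to\infty$ and $K/d\to0$. We first show that $\Lambda$ in~\eqref{eq:step} can be replaced by nearly $2d$ outside boundedly many scales.

\begin{lem}\label{lem:scales}
For every $\varepsilon>0$ there is an integer $n_0$ such that the following holds when $N/K$ is large enough in terms of $\varepsilon$. For every $K$-sparse $\bm x$ there is a union $\mathcal B$ of at most $n_0$ intervals $[k,k+1)$, $k\in\mathbb Z$, such that
\[
\E\norm{H_K(\bm x+\sigma\bm z)-\bm x}^2\le(2+\varepsilon)d\sigma^2
\]
for all $M$, all unit vectors $\bm u$ and all $\sigma>0$ with $\ln\sigma\notin\mathcal B$.
\end{lem}
\begin{proof}
Fix $\gamma\in(0,1)$ with $57\gamma<\varepsilon$. Call $i\in S$ \emph{small} if $x_i^2/\sigma^2\le\gamma L$, \emph{large} if $x_i^2/\sigma^2>32L/\gamma$, and \emph{intermediate} otherwise. The values of $\ln\sigma$ at which a given index is intermediate meet at most $n_1=2+\frac12\ln(32/\gamma^2)$ intervals $[k,k+1)$. Let $\mathcal B$ be the union of the intervals met by more than $\gamma^2K$ indices. There are at most $n_1/\gamma^2$ of them.

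Let $\ln\sigma\notin\mathcal B$. We bound the terms of~\eqref{eq:pair}, applied to $\sigma\bm z$ and divided by $\sigma^2$. By~\eqref{eq:topK}, $\E\norm{\bm z_{S'}}^2\le(\sqrt{2d}+\sqrt3)^2$. The small indices in $S\setminus S'$ contribute at most $\gamma d$. The intermediate ones contribute at most $\gamma^2K\cdot32L/\gamma=32\gamma d$.

For the large indices, note that $|z_l|\le\sqrt{2L/\gamma}+f_l$ for every $l$, where
\[
f_l=\alpha\big(|g_l|-\sqrt{2L}\big)_++\sqrt{2L}\big(\alpha-\gamma^{-1/2}\big)_++|\zeta u_l| .
\]
By~\eqref{eq:pair}, a large $i\in S\setminus S'$ satisfies $|x_i|/\sigma\le|x_i|/(2\sigma)+f_i+f_{i'}$. So $x_i^2/\sigma^2\le8(f_i^2+f_{i'}^2)$. At most $2K$ indices $i,i'$ occur and they are distinct. The large indices therefore contribute at most
\[
24\Big(\alpha^2\sum_{l=1}^N(g_l^2-2L)_++4d\big(\alpha-\gamma^{-1/2}\big)_+^2+\zeta^2\Big).
\]
Since $2Ne^{-L}\le K$ and $(\alpha-\gamma^{-1/2})_+\le\sqrt\gamma\,\alpha^2/4$, this has mean at most $24(K+\gamma d+3)$. The total is at most $(2+57\gamma+o(1))d$, uniformly in $\bm x,\bm u,M,\sigma$.
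\end{proof}

\subsection*{Proof of (i)}
Choose $\varepsilon>0$ and $\theta'$ with $2+\varepsilon<\theta r^2$ and $4+\varepsilon<\theta'<\theta_{\max}$. Put $\pi_0=\PP(\Theta\ge\theta')>0$ and $\omega=(4+\varepsilon)/\theta'<1$. As $q\downarrow0$ we have $(\E\Theta^{-q})^{1/q}\to1/\theta$. So we can fix $q\in(0,1]$ with
\[
\beta:=(2+\varepsilon)^q\,\E\Theta^{-q}<r^{2q}\le1 .
\]
Take $N/K$ so large that $\Lambda\le(4+\varepsilon)d$ and Lemma~\ref{lem:scales} applies.

The pairs $(\bm x^{t-1},\Theta_t)$ form a time-homogeneous Markov chain. Let $\E_t$ denote expectation given this chain up to time $t$. Put $\sigma_t=\norm{\bm h^{t-1}}/\sqrt{M_t}$ and $Q_t=\norm{\bm h^t}^2/(d\sigma_t^2)$, with $Q_t=0$ if $\sigma_t=0$. Let $b_t$ be the indicator of $\ln\sigma_t\in\mathcal B$. Then
\begin{equation}\label{eq:rec}
\norm{\bm h^t}^2\le\frac{Q_t}{\Theta_t}\norm{\bm h^{t-1}}^2,\qquad\sigma_{t+1}^2\le\frac{Q_t}{\Theta_{t+1}}\sigma_t^2 .
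\end{equation}
By~\eqref{eq:step}, Lemma~\ref{lem:scales} and Jensen's inequality,
\begin{equation}\label{eq:Q}
\E_tQ_t\le4+\varepsilon,\qquad\E_tQ_t^q\le2^{b_t}(2+\varepsilon)^q .
\end{equation}
In particular, $W_t=\sigma_t^{2q}2^{-(b_1+\dots+b_{t-1})}$ is a nonnegative supermartingale.

Let $I_1<I_2<\cdots$ be the intervals of $\mathcal B$. We claim that, from any state, the expected number of visits of $\ln\sigma_t$ to $I_1\cup\dots\cup I_k$ is at most a constant $D_k$ that does not depend on $N$, $K$ or $\bm x$. We use induction, starting from $D_0=0$. Choose an integer $m\ge1$ with
\[
2^{2+4D_{k-1}}(2\omega^m)^q<e^{-2q},
\]
and suppose that $\ln\sigma_t\in I_k$. With probability $\pi_0^m$, all of $\Theta_{t+1},\dots,\Theta_{t+m}$ are at least $\theta'$. Given this, \eqref{eq:rec}, \eqref{eq:Q} and Markov's inequality show that $\sigma_{t+m}^2\le2\omega^m\sigma_t^2$ with probability at least $1/2$. Given the chain up to time $t+m$, each of the following events has probability at least $3/4$:
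\begin{itemize}
\item from time $t+m$ on, there are at most $4D_{k-1}$ visits to $I_1\cup\dots\cup I_{k-1}$ (by the induction hypothesis);
\item $\sup_{t'\ge t+m}W_{t'}\le4W_{t+m}$ (by the maximal inequality for nonnegative supermartingales).
\end{itemize}
So all these events occur together with probability at least $\pi_0^m/4$. Suppose they do, and that there is a first time $t'\ge t+m$ with $\ln\sigma_{t'}\ge\min I_k$. All visits to $\mathcal B$ at times in $[t+m,t')$ are to lower intervals. Therefore
\[
\sigma_{t'}^{2q}\le4\cdot2^{4D_{k-1}}(2\omega^m)^q\sigma_t^{2q}<e^{-2q}\sigma_t^{2q}.
\]
This gives $\ln\sigma_{t'}<\ln\sigma_t-1<\min I_k$, a contradiction. Hence, with probability at least $\pi_0^m/4$, the interval $I_k$ is never visited from time $t+m$ on. By the strong Markov property, the expected number of visits to $I_k$ is at most $4m\pi_0^{-m}$. The claim follows with $D_k=D_{k-1}+4m\pi_0^{-m}$.

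Let $\nu=b_1+\dots+b_T$, so that $\E\nu\le D_{n_0}$. By~\eqref{eq:rec} and~\eqref{eq:Q}, $\E[2^{-\nu}\norm{\bm h^T}^{2q}]\le\beta^T\norm{\bm h^0}^{2q}$. Splitting according to whether $\nu>\sqrt T$, we obtain
\[
1-P_T\le\frac{D_{n_0}}{\sqrt T}+2^{\sqrt T}\big(\beta/r^{2q}\big)^T\longrightarrow0 .
\]

\subsection*{Proof of (ii)}
Take $\bm x=\bm0$ and $\bm x^0\ne\bm0$. By~\eqref{eq:first},
\[
\ln\frac{\norm{\bm h^t}^2}{\norm{\bm h^{t-1}}^2}\ge\ln\frac2{\Theta_t}-R_t,\qquad R_t=\ln_+\frac{M_t}{X_t}+\ln_+\frac{2d}{Y_t}+\ln\Big(1+\frac1{\Theta_td}\Big).
\]
The $R_t$ are nonnegative and identically distributed, and $\E R_1\to0$ by Lemma~\ref{lem:log} and dominated convergence. So their average tends to zero in probability. The average of $\ln(2/\Theta_t)$ tends to $\ln(2/\theta)>\ln r^2$, and hence $P_T\to0$.

If $K\to\infty$, we may instead take $\bm x^0=\bm0$ and let $\bm x$ have one nonzero entry. This adds only $\ln(1-1/K)=o(1)$ to each term.

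\subsection*{Proof of (iii)}
Choose $\gamma\in(0,1/18)$ with $\theta_{\max}<4(1-\gamma)(1-2\gamma)^2$. Let $\bm x$ equal one on $S$, and take $\bm x^0$ to be a multiple of $\bm x$ with $\norm{\bm h^0}^2=2(1-\gamma)K$. It suffices to show that
\begin{equation}\label{eq:trap}
\norm{\bm h^{t-1}}^2\ge2(1-\gamma)K\quad\Longrightarrow\quad\norm{\bm h^t}^2>2(1-\gamma)K
\end{equation}
except with conditional probability $O(e^{-c'd})$, where $c'>0$ depends only on $\gamma$ and the law of $\Theta$. A union bound over $t\le T$ then gives $P_T\to0$.

Assume the left side of~\eqref{eq:trap}. For large $d$ we have $M\le4(1-\gamma)(1-2\gamma)^2d$, and so
\begin{equation}\label{eq:sigma}
1/\sigma\le(1-2\gamma)\sqrt{2L}.
\end{equation}
Since $M\asymp d$ and $K=o(d)$, Gaussian and chi-squared tail bounds show that
\[
|\alpha^2-1|\le\gamma^2,\qquad\norm{\bm g_S}\le\gamma^2\sqrt d,\qquad|\ip{\bm g}{\bm u}|\le\gamma^2\sqrt d,
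\]
except with probability $O(e^{-c'd})$. These inequalities imply $|\zeta|\le4\gamma^2\sqrt d$ and $\norm{\bm z_S}\le6\gamma^2\sqrt d$.

Let $J$ be as in Appendix~\ref{app:lower}. The number of $i\in J$ with $g_i^2\ge2(1-\gamma)L$ is binomial with mean $Ke^{\gamma L-o(L)}$, which is eventually at least $8d$. By the Chernoff bound, this number is at least $K$ except with probability $e^{-d}$. For these indices $|z_i|=\alpha|g_i|\ge(1-\gamma)\sqrt{2L}$. Thus every kept entry of $\bm x+\sigma\bm z$ has magnitude at least $\sigma(1-\gamma)\sqrt{2L}$, which exceeds one by~\eqref{eq:sigma}.

Again by~\eqref{eq:sigma}, a kept index in $S$ must have $|z_i|\ge\gamma\sqrt{2L}$. There are at most $36\gamma^4d/(2\gamma^2L)=18\gamma^2K<\gamma K$ such indices. So more than $(1-\gamma)K$ indices of $S$ are dropped, and equally many indices outside $S$ are kept. Each of them contributes at least one to $\norm{\bm h^t}^2$. This proves~\eqref{eq:trap}.

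If $K\to\infty$, take $\bm x^0=\bm0$ and raise one entry of $\bm x$ so that $\norm{\bm x}^2=2(1-\gamma)K$. The number of kept indices in $S$ is then at most $18\gamma^2K+1<\gamma K$ for large $K$, and the rest of the argument is unchanged. \qed

\end{document}
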